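\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}

\begin{document}

\title{\textbf{The price of optimal lower confidence bounds for species richness in multiple areas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without assumptions on abundances, a survey can bound the number of species only from below. We ask whether a single lower confidence bound can be as good as all the others, at every population. We consider samples of equal size from a fixed number of areas, and the number of species present in at least $r$ of them. The benchmark is the best result attainable from $n$ observations per area by a bound that ignores species labels and is valid for all populations, even a bound designed for the true one. For distinct species ($r=1$), which includes the classical single-area problem, an explicit convex programme attains this benchmark at every population from a constant multiple of $n$ observations. For shared species ($r\geq2$), no constant multiple suffices. The necessary and sufficient multiple is $n^{(r-1)/(2r+2)}$ up to logarithmic factors, that is, $n^{1/6}$ for two areas. A power of $\log n$ is enough against competitors that pool all large counts. The main tool for shared species is a finite de Finetti argument showing that the best of $e^H$ valid bounds can be selected at the cost of a factor of order $\sqrt H$ in sample size.
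\end{abstract}

\section{Introduction}
\label{sec:intro}
Ecologists who survey several areas want to know how many species live there and how many of them the areas have in common. Samples miss rare species, and so understate both numbers. There is no way of ruling out a multitude of further species that are too rare to be met. Good therefore advised settling for a lower bound \citep[see][]{BF93}, and the most widely used richness estimators are of this kind.

His advice leaves a basic question open. Many lower bounds are available, and their merits depend on the unknown population. A bound suited to even abundances may be poor for skewed ones, and the largest of many valid bounds need not be valid. Is there one bound that is as good as all the others, whatever the population? We answer this question for distinct and for shared species, and the two answers are different.

\subsection{Lower bounds for a single area}
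The classical bounds come from moment inequalities for mixed Poisson counts \citep{Harris59,Chao84}. \citet{ML07} developed a sequence of such bounds and showed that only one-sided confidence statements are possible, in line with the theory of \citet{Donoho88}. These works optimise over populations with given moments, or over a neighbourhood of the data. They do not compare the result, in finite samples, with every other valid procedure.

A second line of work studies the worst case. If all positive probabilities are at least $1/M$, estimating richness within a small fixed fraction of $M$ takes of order $M/\log M$ observations \citep{VV11,WY19}. Without that assumption, \citet{FH24} gave a lower bound that reaches the smaller of an effective support size and a quantity of order $n\log n$, and \citet{Wang26} sharpened their result. At a particular population, however, $n$ observations may certify of order $n^2$ species, as Section~\ref{sec:examples} recalls. Worst-case optimality is thus far from optimality at each population.

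\subsection{Lower bounds for multiple areas}
\citet{Chao00} estimated the number of species shared by two areas. \citet{PCF09} derived a lower bound for any number of areas from the observed shared species, recording whether each count is one, two or larger. \citet{RVZ17} studied the prediction of new distinct species in several populations.

Our starting point is \citet{CACP25}, who give closed-form Bayesian predictions for two areas. Their prior places the same species in both areas, so it does not address how many species are truly shared. They observe that this problem is harder than its single-area version, because a shared species may have been detected in one area and missed in the other. We show that these partly detected species change the nature of the problem, and we quantify by how much.

\subsection{Summary of the contribution}
We fix the number $d$ of areas and the confidence level, and take samples of equal size. A competitor is any lower confidence bound that ignores species labels and is valid for all populations. It may be designed with the true population in mind. The \emph{price} is the factor by which the sample must grow for one valid bound to match every competitor at every population. For the number of species present in at least $r$ areas, we prove the following.
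\begin{enumerate}
\item[(i)] For $r=1$ the price is bounded, and an explicit bound achieves this (Theorem~\ref{thm:distinct}). To our knowledge, this is new even for a single area.
\item[(ii)] For $r\ge2$ the price is $n^{(r-1)/(2r+2)}$, up to logarithmic factors (Theorem~\ref{thm:shared}).
\item[(iii)] If competitors do not distinguish between counts of $\lfloor\log n\rfloor$ or more, the price is at most of order $(\log n)^{d+1}$ (Theorem~\ref{thm:censored}).
\end{enumerate}
No assumption is made on abundances. The constants are not optimised, and the bounds in (ii) and (iii) are not computationally efficient.

The comparison with a competitor that knows the population but not the labels comes from competitive testing \citep{ADJOPS12}. That paper studies closeness testing and classification, and places the price between $n^{1/6}$ and $n^{1/2}$, up to logarithms. We borrow from it the idea of identifying species by well separated abundances. Profile maximum likelihood gives related guarantees for point estimation \citep{ADOS17,HS21}. Other borrowed ideas are credited where they are used.

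Section~\ref{sec:model} defines the price. Sections~\ref{sec:distinct} and~\ref{sec:shared} treat distinct and shared species. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:discussion} lists open questions. Proofs are in the Supplementary materials.

\section{Honest bounds and their price}
\label{sec:model}
A \emph{population} is a vector $P=(P_1,\dots,P_d)$ of probability distributions on a countable set of species. Species $s$ has probability $p_{j,s}$ in area $j$, and $p_s=(p_{1,s},\dots,p_{d,s})$. For $1\le r\le d$, let
\[
S_r(P)=\#\{s:\ p_{j,s}>0\text{ for at least $r$ areas $j$}\},
\]
which may be infinite. Thus $S_1$ counts the distinct species and $S_d$ counts those shared by all areas.

A \emph{sample of size $n$} consists of independent observations $X_{j,i}\sim P_j$, for $j\le d$ and $i\le n$. Let $n_{j,s}$ be the count of species $s$ in area $j$. The \emph{table} of the sample is
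\[
f_a=\#\{s:\ (n_{1,s},\dots,n_{d,s})=a\},\qquad a\in\N_0^d\setminus\{0\}.
\]
A \emph{bound} is a possibly randomised function $L$ of the table, with values in $[0,\infty]$. From the table one can regenerate the sample in random order, up to the names of the species. Procedures that split or subsample the data, and ignore those names, are therefore bounds.

We say that $L$ has \emph{error $\eta$} if $\P_P\{L>S_r(P)\}\le\eta$ for every $P$. Throughout, $\alpha\in(0,1/10]$ is fixed, and a bound with error $\alpha$ is called \emph{honest}. Rounding a bound up to an integer preserves its error. The \emph{certifiable richness} of $P$ is
\begin{equation}
\label{eq:benchmark}
\Bc_{r,n}(P)=\max\bigl\{t\in\N_0:\ \P_P(L\ge t)\ge\tfrac12\text{ for some honest $L$ at size $n$}\bigr\}.
\end{equation}
It is finite; see Section~\ref{app:prelim}. The bound in Equation~\eqref{eq:benchmark} may depend on $P$, but it must be valid at all other populations.

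The \emph{price} $\Cc_r(n)$ is the smallest positive integer $C$ for which some honest bound $L$ at size $Cn$ satisfies
\begin{equation}
\label{eq:price}
\P_P\{L\ge\Bc_{r,n}(P)\}\ge1-\alpha\qquad\text{for every }P.
\end{equation}
No loss in the number of species, additive or multiplicative, is allowed in Equation~\eqref{eq:price}.

\section{Distinct species}
\label{sec:distinct}
Let $r=1$. For $\lambda\in[0,\infty)^d$ write $|\lambda|=\sum_j\lambda_j$ and $\pi_a(\lambda)=e^{-|\lambda|}\lambda^a/a!$, in multi-index notation. For a measure $\nu$ on $[0,\infty)^d\setminus\{0\}$, put
\[
F_a(\nu)=\int\pi_a(\lambda)\,\nu(\D\lambda),\qquad
U(\nu)=\int e^{-|\lambda|/2}\,\nu(\D\lambda).
\]
If $\nu$ lists the Poisson intensities of the species, then $F(\nu)$ is the expected table, and $U(\nu)$ is the expected number of species missed by half of the sample. We compare tables by the weighted Hellinger distance $h$, where
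\[
h^2(f,F)=\sum_{a\ne0}|a|\,2^{-|a|}\bigl(\sqrt{f_a}-\sqrt{F_a}\bigr)^2 .
\]

Given a sample of size $N$, define $\widehat L_N$ as follows. Draw independent $N_j\sim\Pois(N/2)$ and keep $N_j$ observations from area $j$, returning zero if some $N_j$ exceeds $N$. Let $f$ be the table of the kept observations. Select each of them independently with probability $1/2$, and let $K$ be the number of distinct species selected. With $T=d\,2^{d+1}/\alpha$, set
\begin{align}
\widehat U&=\inf\bigl\{U(\nu):\ \nu\text{ finite},\ h^2(f,F(\nu))\le T\bigr\},\label{eq:programme}\\
\widehat L_N&=K+g(\widehat U),\qquad g(u)=\bigl(u-\sqrt{2u/\alpha}\bigr)_+ ,\notag
\end{align}
where $\inf\emptyset=g(\infty)=\infty$. Equation~\eqref{eq:programme} is a moment problem with a linear objective and one convex constraint. It is a neighbourhood procedure in the sense of \citet{Donoho88}.

\begin{theorem}
\label{thm:distinct}
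The bound $\widehat L_N$ is honest for $S_1$, for every $N$. There is a constant $C$, depending only on $d$ and $\alpha$, such that
\[
\P_P\{\widehat L_N\ge\Bc_{1,n}(P)\}\ge1-\alpha
\]
for every population $P$, every $n\geq1$ and every $N\ge Cn$. In particular, $\sup_n\Cc_1(n)<\infty$.
\end{theorem}

The proof is in Section~\ref{app:distinct}. For any feasible $\nu$, we join the species of $P$ that half of the sample would find to the species of $\nu$ that it would miss. A sample smaller by a constant factor cannot tell this hybrid from $P$, so no competitor can certify more species than the hybrid contains. The closest earlier result is the indistinguishability theorem of \citet{Valiant11}, which compares populations made of rare species. The random choice of the species to be replaced lets us treat arbitrary abundances with no logarithmic loss.

\section{Shared species}
\label{sec:shared}
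\subsection{The price of adaptation}
Theorem~\ref{thm:distinct} has no analogue for shared species.

\begin{theorem}
\label{thm:shared}
Let $2\le r\le d$ and $\kappa=(r-1)/(2r+2)$. There are constants $c,C>0$, depending only on $d$ and $\alpha$, such that for all large $n$,
\[
c\,n^{\kappa}(\log n)^{-3/2}\ \le\ \Cc_r(n)\ \le\ C\,n^{\kappa}(\log n)^{d+1}.
\]
\end{theorem}

The proof is in Sections~\ref{app:upper} and~\ref{app:lower}. The obstacle is a species that is common in $r-1$ areas and rare in another. Its counts in the first areas act as a name, and a sample of size $n$ can carry about $M=n^{2\kappa}$ such names. A competitor who knows the abundance attached to each name can confirm that most of these species occur in the last area from about $\sqrt M$ sightings. Without that knowledge, about $M/\log M$ sightings are needed. The upper bound shows that, up to logarithms, no population gives a competitor a larger advantage.

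\subsection{Selecting among many bounds}
We prove the upper bound by running a large family of competitors and reporting the best result. With $e^H$ competitors, repeating each on independent batches and applying the Bonferroni inequality costs a factor of order $H$. The next theorem reduces this to $\sqrt H$.

Let $(L_\sigma)_{\sigma\in\Sigma}$ be finitely many bounds at size $n$. From a sample of size $2mn$, draw a subsample $W$ of $n$ observations per area without replacement, and define
\begin{equation}
\label{eq:aggregate}
\overline L=\max_{\sigma\in\Sigma}\ \sup\bigl\{t:\ \P\{L_\sigma(W)\ge t\mid\text{sample}\}\ge\tfrac12\bigr\}.
\end{equation}
This is the largest of the subsample medians.

\begin{theorem}
\label{thm:select}
Suppose that each $L_\sigma$ has error $\eta$ and that $|\Sigma|\le e^H$. Then $\overline L$ has error $2\eta+\sqrt{2H}/m$. Moreover, for every $P$, $t$ and $\sigma$,
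\[
\P_P(\overline L<t)\le2\,\P_P(L_\sigma<t).
\]
\end{theorem}

The proof is in Section~\ref{app:select}. Selecting $\sigma$ distorts the law of a subsample. To first order, however, the distortion only reweights the species already present, which cannot increase $S_r$. Only the second-order effect has to be paid for. The proof uses the conditioning argument familiar from correlation rounding and finite de Finetti theorems \citep{RT12,BGK23}. As in \citet{RZ16}, the effect of selection is measured by mutual information.

\subsection{Censored counts}
Practical estimators pool large counts. Call a bound at size $n$ \emph{censored} if it depends only on the table formed from the counts $\min\{n_{j,s},\lfloor\log n\rfloor\}$. For large $n$, this covers every confidence limit built from the statistics used by \citet{PCF09}. Let $\Bc^{\rm c}_{r,n}(P)$ be defined by Equation~\eqref{eq:benchmark} with censored competitors only.

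\begin{theorem}
\label{thm:censored}
Let $1\le r\le d$. There is a constant $C$, depending only on $d$ and $\alpha$, such that for all large $n$ some honest bound $L$, at a size not exceeding $Cn(\log n)^{d+1}$, satisfies
\[
\P_P\{L\ge\Bc^{\rm c}_{r,n}(P)\}\ge1-\alpha\qquad\text{for every }P.
\]
\end{theorem}

The proof is in Section~\ref{app:censored}.

\section{Two examples}
\label{sec:examples}
The theorems turn any argument tailored to one population into a guarantee for a procedure that does not know the population.

First take $d=1$. If there are at most $t$ species, a sample of size $n$ has no ties with probability at most $\exp\{-n(n-1)/(2t)\}$. It is therefore honest to report $n(n-1)/\{2\log(1/\alpha)\}$ when there are no ties, and zero otherwise. If $\sum_sp_s^2\le n^{-2}$, there are no ties with probability at least $1/2$. By Theorem~\ref{thm:distinct}, $\widehat L_N$ certifies of order $n^2$ species at every such population, with $N$ of order $n$.

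The second example concerns species shared by all areas.

\begin{prop}
\label{prop:uniform}
Let $P_1=\dots=P_d$ be uniform on $M$ species, and let $\varepsilon\in(0,1)$. There is a constant $A=A(d,\alpha,\varepsilon)$ such that $\Bc^{\rm c}_{d,n}(P)\ge(1-\varepsilon)M$ for $n=\lceil AM^{2/3}\rceil$ and all large $M$.
\end{prop}

The proof, in Section~\ref{app:example}, uses pairs and triples of equal observations, as in generalised uniformity testing \citep{BC17}. The bound of Theorem~\ref{thm:censored} thus certifies $(1-\varepsilon)M$ shared species from $N=O\{M^{2/3}(\log M)^{d+1}\}$ observations per area. The expected number of species seen in every area is at most $M(N/M)^d$, which tends to zero when $d\ge4$. Nearly all the shared species can then be certified before a single one has been observed in all areas. Estimators built from the observed shared species have no data to use in this situation.

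\section{Discussion}
\label{sec:discussion}
For distinct species, one lower confidence bound matches all label-invariant competitors, up to a constant factor in sample size. For shared species no bound does, and knowledge of how abundances in one area relate to those in another can be worth a polynomial factor. This also applies to Bayesian methods. Whatever the prior, a posterior lower limit that is honest is subject to the lower bound in Theorem~\ref{thm:shared}.

Several questions remain. The constant from the proof of Theorem~\ref{thm:distinct} is large, and the radius $T$ would need sharper calibration for use in the field. We have not determined the logarithmic factors in Theorems~\ref{thm:shared} and~\ref{thm:censored}, and we do not know whether efficient algorithms attain these rates. Unequal sample sizes and a growing number of areas are not covered.

\newpage
\setcounter{section}{0}
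\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\renewcommand\theHsection{S\arabic{section}}
\renewcommand\theHequation{S\arabic{equation}}
\begin{center}
\LARGE Supplementary materials
\end{center}

\section{Details on Section \ref{sec:model} and technical preliminaries}
\label{app:prelim}
Unless otherwise stated, distances between laws are in total variation, and implied constants depend only on $d$ and $\alpha$. We use three standard facts.
\begin{enumerate}
\item[(F1)] The distance between $\Bin(M,\theta)$ and $\Pois(M\theta)$ is at most $\theta$ \citep{BH84}.
\item[(F2)] The distance between $\bigotimes_a\Pois(\mu_a)$ and $\bigotimes_a\Pois(\mu'_a)$ is at most $\{\sum_a(\sqrt{\mu_a}-\sqrt{\mu'_a})^2\}^{1/2}$. This follows by computing their Hellinger affinity.
\item[(F3)] If $Y$ is a sum of independent Bernoulli variables with finite mean $\mu$, then $E(\sqrt Y-\sqrt\mu)^2\le1$ and $\P(|\sqrt Y-\sqrt\mu|\ge u)\le2e^{-u^2}$. The first inequality uses $\operatorname{var}Y\le\mu$. The second uses Chernoff's bound and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$.
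\end{enumerate}

To see that $\Bc_{r,n}(P)$ is finite, choose a finitely supported $P'$ whose sample law is within $1/4$ of that of $P$. If $L$ is honest and $\P_P(L\ge t)\ge1/2$, then $\P_{P'}(L\ge t)\ge1/4>\alpha$. Hence $t\le S_r(P')$.

\begin{lemma}
\label{lem:amplify}
For each $\eta>0$ there is an integer $k=k(\eta)$ with the following property. For every $P$ and $n$, some bound $L^P$ at size $kn$ has error $\eta$ and satisfies $\P_P\{L^P\ge\Bc_{r,n}(P)\}\ge1-\eta$. The same holds for $\Bc^{\rm c}_{r,n}(P)$, with $L^P$ depending only on the censored tables of $k$ disjoint batches of size $n$.
\end{lemma}
\begin{proof}
Apply a bound attaining the maximum in Equation~\eqref{eq:benchmark} to each of $k$ batches, and report the $\lceil0.3k\rceil$th largest value. Each value exceeds the true richness with probability at most $0.1$. Under $P$, each reaches the benchmark with probability at least $0.5$. By Hoeffding's inequality, both failure probabilities are at most $e^{-0.08k}$.
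\end{proof}

\section{Proofs of the results in Section \ref{sec:distinct}}
\label{app:distinct}
\subsection{The hybrid population}
A \emph{configuration} is a countable collection of nonzero intensity vectors $\lambda_s$ with $\sum_s|\lambda_s|<\infty$. \emph{Sampling it at rate $\rho$} means drawing independent counts $\Pois(\rho\lambda_{j,s})$ and recording their table.

\begin{lemma}
\label{lem:hybrid}
Let $(\lambda_s)$ be a configuration and put $\nu_0=\sum_s\delta_{\lambda_s}$. Let $\nu$ be a finite measure with $h^2(F(\nu),F(\nu_0))\le4T$. Form a random hybrid configuration by retaining each $\lambda_s$ independently with probability $1-e^{-|\lambda_s|/2}$, and adding an independent Poisson process with mean measure $e^{-|\lambda|/2}\nu(\D\lambda)$. Suppose that $0<\rho<1/2$ and
\[
\Theta=(1-\sqrt{2\rho})^{-d}-1\le1.
\]
Then the laws of the tables obtained by sampling the original and the hybrid at rate $\rho$ are within $\Theta+\sqrt\Theta+\sqrt{8\rho T}$.
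\end{lemma}
\begin{proof}
Write the original table as $Y+Y'$, where $Y$ comes from the retained species and $Y'$ from the discarded ones. The hybrid table is $Y+Z$, where the $Z_a$ are independent Poisson variables, independent of $Y$, with means
\[
G_a(\nu)=\int e^{-|\lambda|/2}\pi_a(\rho\lambda)\,\nu(\D\lambda).
\]

\emph{Step 1: $Y'$ is nearly Poisson and nearly independent of $Y$.}
Put $\theta_a=(2\rho)^{|a|/2}$, so that $\sum_{a\ne0}\theta_a=\Theta$. Species $s$ is unseen with probability $u_s=e^{-\rho|\lambda_s|}$. It is discarded and has count vector $a\neq0$ with probability
\[
q_{s,a}=e^{-|\lambda_s|/2}\pi_a(\rho\lambda_s)=u_s\,\theta_a^2\,\pi_a(\lambda_s/2)\le u_s\theta_a^2 .
\]
Hence $\sum_{a\ne0}q_{s,a}/\theta_a\le u_s$, and we may generate $(Y,Y')$ in two stages. In the first, each species independently takes one of these states:
\begin{itemize}
\item retained with count vector $a\ne0$, with its original probability;
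\item a candidate of type $a\neq0$, with probability $q_{s,a}/\theta_a$;
\item unseen, with the remaining probability.
\end{itemize}
In the second stage, each candidate of type $a$ independently contributes to $Y'_a$ with probability $\theta_a$, and is otherwise unseen.

The first stage determines $Y$ and the numbers $M_a$ of candidates. Given that stage, the $Y'_a$ are independent $\Bin(M_a,\theta_a)$ variables. Also $\theta_aEM_a=G_a(\nu_0)$. By (F1) and (F2), the conditional law of $Y'$ is within
\[
\Theta+\Bigl\{\sum_{a\ne0}\theta_a\bigl(\sqrt{M_a}-\sqrt{EM_a}\bigr)^2\Bigr\}^{1/2}
\]
of $\bigotimes_a\Pois(G_a(\nu_0))$. By (F3) and Jensen's inequality, this quantity has expectation at most $\Theta+\sqrt\Theta$.

\emph{Step 2: comparison of the means.}
For $b\ge a$, let $w_{b,a}=\binom ba\rho^{|a|}(1/2-\rho)^{|b|-|a|}$. Summing the exponential series gives $G_a=\sum_{b\ge a}w_{b,a}F_b$. Moreover,
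\[
\sum_{0\ne a\le b}w_{b,a}=2^{-|b|}-(1/2-\rho)^{|b|}\le2\rho\,|b|\,2^{-|b|}.
\]
The reverse triangle inequality in $\ell^2$ now yields
\[
\sum_{a\ne0}\bigl(\sqrt{G_a(\nu)}-\sqrt{G_a(\nu_0)}\bigr)^2
\le\sum_{a\ne0}\sum_{b\geq a}w_{b,a}\bigl(\sqrt{F_b(\nu)}-\sqrt{F_b(\nu_0)}\bigr)^2\le8\rho T .
\]
Apply (F2) and combine with Step 1.
\end{proof}

\subsection{Proof of Theorem \ref{thm:distinct}}
Extend the observations to infinite sequences, and let $\widetilde L=K+g(\widehat U)$ be computed without the restriction $N_j\le N$. Then $\widehat L_N\le\widetilde L$, with equality except with probability $\alpha/4$ once $N$ exceeds a constant.

Put $\lambda_s=Np_s/2$ and $\nu_0=\sum_{s:p_s\ne0}\delta_{\lambda_s}$. The counts behind $f$ are independent Poisson variables with means $\lambda_{j,s}$. Since $\sum_a|a|2^{-|a|}=d\,2^d$, (F3) and Markov's inequality give
\begin{equation}
\label{eq:ball}
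\P\{h^2(f,F(\nu_0))>T\}\le\alpha/2 .
\end{equation}

\emph{Honesty.} We may assume $S_1(P)<\infty$. The variable $S_1(P)-K$ is a sum of independent Bernoulli variables with mean $U(\nu_0)$. By Chebyshev's inequality, it is at least $g(U(\nu_0))$ with probability at least $1-\alpha/2$. By Equation~\eqref{eq:ball}, $\widehat U\le U(\nu_0)$ with probability at least $1-\alpha/2$. As $g$ is nondecreasing, $\widetilde L\le S_1(P)$ when both events occur.

\emph{Choice of constants.} Let
\[
c=\frac\alpha4\,\inf_{u\ge0}\P\{\Pois(u)\le g(u)\}.
\]
The probability is at least $e^{-u}$, and it has a positive limit as $u\to\infty$ by the central limit theorem. Hence $c>0$. Choose $\rho$ so small that Lemma~\ref{lem:hybrid} applies and gives a distance of at most $c/8$. Take $k$ and $L^P$ from Lemma~\ref{lem:amplify} with $\eta=c/8$. The numbers $c$, $\rho$ and $k$ depend only on $d$ and $\alpha$. Write $t=\Bc_{1,n}(P)$.

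For a configuration sampled at rate $\rho$, define $L^*$ by applying $L^P$ to $kn$ randomly chosen observations per area. Set $L^*=0$ if some area has fewer. Given the totals, the observations are independent draws from the normalised intensities. Hence, for any finite configuration, $L^*$ exceeds its number of species with probability at most $\eta\le1/2$.

For the configuration $(\lambda_s)$, each total is $\Pois(\rho N/2)$. If $N\ge Cn$ with $C$ large enough, all totals are at least $kn$ except with probability $c/8$. Then $L^*\ge t$ with probability at least $1-c/4$.

\emph{Optimality.} Choose an integer $K_0$ with $\P(K<K_0)\le\alpha/4\le\P(K\le K_0)$. We claim that
\begin{equation}
\label{eq:claim}
K_0+g(U(\nu))\ge t\quad\text{for every finite $\nu$ with }h^2(F(\nu),F(\nu_0))\le4T .
\end{equation}
Suppose that this fails for some $\nu$, and form the hybrid of Lemma~\ref{lem:hybrid}. Its number of species is the sum of a copy of $K$ and an independent $\Pois(U(\nu))$ variable. With probability at least $c$, this sum is at most $K_0+g(U(\nu))<t$. Under the hybrid we therefore have $\P(L^*\ge t)\le1-c/2$. But Lemma~\ref{lem:hybrid} shows that the same probability is at least $1-c/4-c/8$. This contradiction proves the claim.

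With probability at least $1-\alpha$, we have $\widehat L_N=\widetilde L$, $K\ge K_0$ and $h^2(f,F(\nu_0))\le T$. On this event the triangle inequality shows that Equation~\eqref{eq:claim} applies to every $\nu$ feasible in Equation~\eqref{eq:programme}. Since $g$ is continuous and nondecreasing, $\widehat L_N\ge t$. \qed

\section{Proofs of the results in Section \ref{sec:shared}}
We also need \emph{incomplete} populations $Q$, for which $\sum_sq_{j,s}\le1$. A draw from area $j$ is \emph{blank} with the remaining probability. Blanks count neither in the table nor in $S_r(Q)$.

\subsection{Proof of Theorem \ref{thm:select}}
\label{app:select}
The proof also applies when errors are taken over all incomplete populations, with the blank treated as one more symbol.

If $\overline L<t$, then $\P\{L_\sigma(W)<t\mid\text{sample}\}>1/2$. Since $W$ is itself a sample of size $n$, Markov's inequality gives the second assertion.

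For the first, put $N=2mn$ and let $\hat\sigma$ be the first maximiser in Equation~\eqref{eq:aggregate}. It is invariant under permutations of the observations within each area. For $0\le l\le m$, let $\Fc_l$ be generated by $\hat\sigma$ and the first $ln$ observations of every area. With $I$ denoting mutual information, set
\[
a_l=\sum_{j=1}^dI(X_{j,N};\Fc_l).
\]
This sequence is nonnegative and nondecreasing. Let $X'$ and $X''$ be the first and second halves of the sample. Exchangeability and the independence of the observations give
\[
mn\,a_m=\sum_j\sum_{i>mn}I(X_{j,i};\Fc_m)\le I(X'';\Fc_m)=I(X'';\hat\sigma\mid X')\le H .
\]
Hence $a_{l+1}-a_l\le H/(m^2n)$ for some $l<m$. Fix this $l$.

Let $W$ be the block of observations with $ln<i\le(l+1)n$. Let $\widehat P_j$ be the conditional law of $X_{j,N}$ given $\Fc_l$, which is also the conditional law of each $X_{j,i}$ in $W$. Order the entries of $W$, and write $W_{<j,i}$ for those preceding $X_{j,i}$. By the chain rule and exchangeability,
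\begin{align*}
E\operatorname{KL}\Bigl(\operatorname{law}(W\mid\Fc_l)\,\Big\|\,\bigotimes_j\widehat P_j^{\otimes n}\Bigr)
&=\sum_{j,i}I(X_{j,i};W_{<j,i}\mid\Fc_l)\\
&=\sum_{j,i}I(X_{j,N};W_{<j,i}\mid\Fc_l)\\
&\le n(a_{l+1}-a_l)\le H/m^2 .
\end{align*}
By the inequalities of Pinsker and Jensen, the expected distance between these two laws is at most $\sqrt{H/2}/m$.

Almost surely each $\widehat P_j$ is absolutely continuous with respect to $P_j$, so $S_r(\widehat P)\le S_r(P)$. Both $\widehat P$ and $\hat\sigma$ are $\Fc_l$-measurable, and every $L_\sigma$ has error $\eta$ at $\widehat P$. Therefore
\[
\P\{L_{\hat\sigma}(W)>S_r(P)\}\le\eta+\sqrt{H/2}/m .
\]
Given the counts of the whole sample, $W$ is a uniformly chosen subsample. On the event $\overline L>S_r(P)$, the conditional probability that $L_{\hat\sigma}(W)>S_r(P)$ is thus at least $1/2$. It follows that $\P\{\overline L>S_r(P)\}\le2\eta+\sqrt{2H}/m$. \qed

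\subsection{Counting the possible laws of the table}
We first show that a few moments nearly determine the law of the table. Covers based on moment matching were used by \citet{DP15} and \citet{HS21}. The expansion around the average law follows \citet{Roos02} and \citet{HNW24}.

Put $\delta=1/(20\sqrt d)$. A \emph{box} is a set $\prod_j[x_j,x_j+\delta\sqrt{x_j}]$ with $x_j\ge0$.

\begin{lemma}
\label{lem:moments}
Let $\lambda_1,\dots,\lambda_M$ and $\lambda'_1,\dots,\lambda'_M$ lie in one box. Suppose that $\sum_s\lambda_s^a=\sum_s(\lambda'_s)^a$ whenever $|a|\le D$. Then the laws of the two tables, sampled at rate one, are within $\epsilon=M2^{1-D}$.
\end{lemma}
\begin{proof}
Assume $\epsilon\le1$, and drop the coordinates with $x_j=0$. Let $\bar\pi=M^{-1}\sum_s\pi(\lambda_s)$. For complex $z$ with $|z_j-x_j|\le2\delta\sqrt{x_j}$, put $u(z)=\pi(z)/\bar\pi-1$. This function of $a$ has mean zero under $\bar\pi$. By convexity of $y\mapsto1/y$, its norm in $L^2(\bar\pi)$ satisfies
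\[
1+\|u(z)\|^2\le\frac1M\sum_s\sum_a\frac{|\pi_a(z)|^2}{\pi_a(\lambda_s)}
=\frac1M\sum_s\exp\Bigl(\sum_j\frac{|z_j-\lambda_{j,s}|^2}{\lambda_{j,s}}\Bigr)\le e^{9d\delta^2}.
\]
Thus $\|u(z)\|\le\gamma=1/6$. Being bounded and coordinatewise holomorphic, $u$ is holomorphic with values in $L^2(\bar\pi)$.

Work in the commutative algebra of symmetric tensors over $L^2(\bar\pi)$, with the symmetrised tensor product. Symmetrisation is an orthogonal projection, so the norm is submultiplicative on homogeneous tensors. Let $\psi_i=\sum_su(\lambda_s)^{\otimes i}$, and let $e_l$ be the $l$th elementary symmetric polynomial in the $u(\lambda_s)$. Define $\psi'_i$ and $e'_l$ from the $\lambda'_s$, using the same function $u$. Then $\psi_1=0$ and $\|\psi_i\|\le M\gamma^i$.

For $\lambda$ in the box, the map $\zeta\mapsto u(x+\zeta(\lambda-x))^{\otimes i}$ is bounded by $\gamma^i$ on $|\zeta|\le2$. Its $l$th Taylor coefficient is a polynomial of degree at most $l$ in $\lambda$, with norm at most $\gamma^i2^{-l}$. On summing over the two collections, the coefficients with $l\le D$ agree. Hence $\|\psi_i-\psi'_i\|\le\epsilon\gamma^i$ for all $i\geq1$.

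Newton's identities give the identity of formal series
\[
\sum_l(e'_l-e_l)w^l=\exp\Bigl(\sum_{i\geq2}\frac{(-1)^{i-1}\psi_iw^i}{i}\Bigr)
\Bigl\{\exp\Bigl(\sum_{i\geq1}\frac{(-1)^{i-1}(\psi'_i-\psi_i)w^i}{i}\Bigr)-1\Bigr\}.
\]
Bound the coefficients by their norms and take $w=y/\gamma$, with $0<y\le1/2$. This gives
\[
\|e'_l-e_l\|\,(y/\gamma)^l\le e^{My^2}(e^\epsilon-1)\le2\epsilon\,e^{My^2}.
\]
For $1\le l\le M$, choose $y=\{l/(4M)\}^{1/2}$ and use $\binom Ml\ge(M/l)^l$ to obtain
\begin{equation}
\label{eq:level}
\binom Ml^{-1/2}\|e'_l-e_l\|\le2\epsilon\,(2e^{1/4}\gamma)^l\le2\epsilon\,2^{-l}.
\end{equation}

List the $M$ count vectors of the first collection in uniformly random order. Their density with respect to $\bar\pi^{\otimes M}$ is
\[
\sum_{J\subseteq\{1,\dots,M\}}\binom M{|J|}^{-1}e_{|J|}\bigl((a_s)_{s\in J}\bigr),
\]
and likewise for the second collection. Terms with different $J$ are orthogonal, since $u$ has mean zero. The squared $L^2$ distance between the two densities is therefore $\sum_{l\ge1}\binom Ml^{-1}\|e'_l-e_l\|^2$, which is at most $4\epsilon^2/3$ by Equation~\eqref{eq:level}. The total variation distance is at most half the $L^2$ distance, and the table is a function of the list.
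\end{proof}

Let $\Qc_{r,n}$ be the set of incomplete populations in which every species has $q_{j,s}>10(\log n)/n$ in at most $r-1$ areas.

\begin{lemma}
\label{lem:cover}
For $1\le r\le d$ and large $n$, the set $\Qc_{r,n}$ can be partitioned into at most $e^H$ classes, where
\[
H=O\bigl\{n^{(r-1)/(r+1)}(\log n)^{2d+2}\bigr\},
\]
so that within a class the laws of the table at size $n$ are within $O(n^{-2})$ of each other.
\end{lemma}
\begin{proof}
Take a $\Pois(2n)$ number of draws from each area. The species then have independent Poisson counts with intensities $\lambda_s=2nq_s$, and the numbers of blanks are Poisson and independent of them. Except with exponentially small probability, a table at size $n$ can be obtained by subsampling from this table and the numbers of blanks. It suffices to control the law of that pair.

Put $R=n^{1/(r+1)}$. Below, rounding means rounding down to a multiple of $n^{-6}$. We assign to $Q$ a code with three parts.

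First, record the rounded mean number of blanks in each area. Record also, in each area, the rounded total intensity of the species with $|\lambda_s|\le n^{-3}$. The probability that one of these species is seen twice is at most $\sum|\lambda_s|^2/2\le dn^{-2}$. Up to an error $O(n^{-2})$, they contribute independent Poisson numbers of singletons with the recorded means. This part takes $O(\log n)$ bits.

At most $2dn^4$ species remain. Round all their intensities, which changes the law by $O(n^{-2})$. The second part of the code lists the intensity vectors that have a coordinate larger than $R^2$. There are at most $2dn/R^2=2dR^{r-1}$ of them, and each takes $O(\log n)$ bits.

For the third part, split each axis into $\{0\}$ and the intervals $[x_i,x_{i+1})$, where $x_0=n^{-6}$ and $x_{i+1}=x_i+\delta\sqrt{x_i}$. While $x_i\le\delta^2$, the sequence at least doubles at each step. Afterwards $\sqrt{x_i}$ increases by at least $\delta/3$. Hence $O(\sqrt y+\log n)$ intervals meet $[0,y]$. Each species not yet coded has all coordinates at most $R^2$, and at most $r-1$ coordinates above $20\log n$. These species thus lie in a fixed family of $O\{R^{r-1}(\log n)^d\}$ boxes.

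For each box, record the sums $\sum_s\lambda_s^a$ for $0\le|a|\le D=\lceil6\log_2n\rceil$. There are $O\{(\log n)^d\}$ sums. Each is a multiple of $n^{-6|a|}$ not exceeding $2dn^4(2n)^{|a|}$, and so takes $O\{(\log n)^2\}$ bits.

The total length is $O\{R^{r-1}(\log n)^{2d+2}\}$. The table is a sum of independent contributions from the three parts and from the different boxes. If two populations have the same code, Lemma~\ref{lem:moments} bounds the total distance over the boxes by $2dn^4\,2^{1-D}=O(n^{-2})$. Take the classes to be the sets of populations with a common code.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:shared}}
\label{app:upper}
Put $\eta=\alpha/8$, take $k$ from Lemma~\ref{lem:amplify}, and let $n'=kn$. Call a bound at size $n'$ \emph{eligible} if it has error $\eta$ over all incomplete populations. For an incomplete $Q$, let $t(Q)$ be the supremum of the integers $t$ such that $\P_Q(L\ge t)\ge1-\eta$ for some eligible $L$.

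\emph{A finite family of competitors.}
Partition $\Qc_{r,n'}$ as in Lemma~\ref{lem:cover}. For large $n$, each class has diameter at most $\eta$. The function $t(\cdot)$ is bounded on each class. Indeed, some finitely supported $Q'$ has a table law within $2\eta$ of those of all members, and $1-3\eta>\eta$ then forces $t(Q)\le S_r(Q')$.

In each class $\sigma$, choose a member that maximises $t(\cdot)$, and an eligible bound $L_\sigma$ attaining that value. Then $\P_Q\{L_\sigma\ge t(Q)\}\ge1-2\eta$ for every $Q$ in the class. Apply Theorem~\ref{thm:select} with $m=\lceil2\sqrt{2H}/\alpha\rceil$. The resulting bound $\overline L$, at size $2mn'$, has error $\alpha$ over all incomplete populations, and
\begin{equation}
\label{eq:power}
\P_Q\{\overline L\ge t(Q)\}\ge1-\alpha/2\qquad\text{for all }Q\in\Qc_{r,n'} .
\end{equation}

\emph{The procedure.}
Use $n'$ observations per area as a pilot sample, and let $\Hc$ be the set of species that it finds in at least $r$ areas. Take $2mn'$ further observations per area, and turn those belonging to $\Hc$ into blanks. Given the pilot, they form a sample from the incomplete population $P^\circ$ obtained by deleting $\Hc$ from $P$. Report $L=|\Hc|+\overline L$. Since $S_r(P)=|\Hc|+S_r(P^\circ)$, this bound is honest.

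\emph{Optimality.}
At most $dn'$ species have probability above $10(\log n')/n'$ in $r$ or more areas. Each fails to enter $\Hc$ with probability at most $d(n')^{-10}$. Thus, for large $n$, we have $P^\circ\in\Qc_{r,n'}$ with probability at least $1-\alpha/2$. By Equation~\eqref{eq:power}, it remains to show that
\begin{equation}
\label{eq:fill}
t(P^\circ)\ge\Bc_{r,n}(P)-|\Hc| .
\end{equation}

Fix the pilot. Given a sample of size $n'$ from any incomplete $Q$, replace each blank in area $j$ by an independent draw from $P_j(\cdot\mid\Hc)$, using new labels for the species of $\Hc$. If a blank occurs in an area with $P_j(\Hc)=0$, report zero. Otherwise report $(L^P-|\Hc|)_+$, computed on the completed sample, where $L^P$ is the bound of Lemma~\ref{lem:amplify}.

Conditionally on the completion being possible, the completed sample comes from a population whose value of $S_r$ is at most $S_r(Q)+|\Hc|$. The bound just defined is therefore eligible. When $Q=P^\circ$, completion is always possible and produces a sample from a relabelling of $P$. This proves Equation~\eqref{eq:fill}.

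We conclude that $\Cc_r(n)\le(2m+1)k=O\{n^\kappa(\log n)^{d+1}\}$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:shared}}
\label{app:lower}
We use two published results.
\begin{enumerate}
\item[(A)] There is $A=A(\alpha)$ such that, for every distribution $v$ on $M$ points, some test based on $\lceil A\sqrt M\rceil$ observations accepts $v$ with probability at least $1-\alpha$, and accepts any distribution at distance at least $1/10$ from $v$ with probability at most $\alpha$ \citep{VV17}.
\item[(B)] There is $c>0$ such that, for large $M$, an estimator of the support size that has error less than $M/5$ with probability at least $0.9$, for every distribution whose positive masses are at least $1/M$, needs at least $cM/\log M$ observations \citep[Theorem~2]{WY19}.
\end{enumerate}
Statement (B) remains true for distributions on a known set of $M$ points. Indeed, the support has at most $M$ points, so each newly observed symbol can be given a uniformly chosen unused label from that set.

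\emph{The populations.}
Put $\ell=4\sqrt{\log n}$, $R=\lfloor\{n/(2\ell^2)\}^{1/(r+1)}\rfloor$ and $M=R^{r-1}$. Let $n_0=\lceil A\sqrt M\rceil$ and $\theta=8n_0/n$, which is less than one for large $n$. Index $M$ species by $s=(s_2,\dots,s_r)\in\{1,\dots,R\}^{r-1}$. For a distribution $v$ on these species whose positive masses are at least $1/M$, define $P^v$ by
\[
p_{1,s}=\theta v_s,\qquad p_{j,s}=\ell^2s_j^2/n\quad(2\le j\le r),\qquad p_{j,s}=0\quad(j>r).
\]
In areas $2,\dots,r$ these probabilities sum to at most $1/2$. Give the remaining mass of each area to one species that occurs only there. Then $S_r(P^v)=|\supp v|$.

\emph{A competitor for $P^v$.}
Say that an observed species \emph{has name $s$} if the square root of its count in area $j$ differs from $\ell s_j$ by less than $\ell/2$, for all $2\le j\le r$. A species has at most one name, and a named species has been seen in all of the areas $2,\dots,r$.

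Report zero unless each name is held by exactly one species and at least $n_0$ observations from area $1$ belong to named species. When both conditions hold, apply the test in (A) to the names of the first $n_0$ such observations. Report $(|\supp v|-M/10)_+$ if the test accepts, and zero if it rejects.

This bound is honest. Under any population $P$, condition on the samples from areas $2,\dots,r$ and on the test being run. The tested names are independent draws from a distribution $v'$ with $|\supp v'|\le S_r(P)$. If $S_r(P)<|\supp v|-M/10$, then $v'$ vanishes at more than $M/10$ points of $\supp v$. Its distance from $v$ exceeds $1/10$, and the test accepts with probability at most $\alpha$.

Under $P^v$, fact (F3) shows that, with probability tending to one uniformly in $v$, each of the $M$ species receives its own name, no other species is named, and the test is run. Hence, for large $n$,
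\[
\Bc_{r,n}(P^v)\ge|\supp v|-M/10\qquad\text{for all }v .
\]

\emph{Reduction.}
Let $L$ be an honest bound at size $Cn$ satisfying Equation~\eqref{eq:price}. Under every $P^v$, it lies within $M/10$ of $|\supp v|$ with probability at least $1-2\alpha\ge0.8$. A sample of size $Cn$ from $P^v$ can be simulated from a $\Bin(Cn,\theta)$ number of draws from $v$. By Markov's inequality, this number is at most $160Cn_0$ with probability at least $0.95$.

We thus obtain an estimator of $|\supp v|$ that uses $160Cn_0$ draws and has error at most $M/10$ with probability at least $3/4$. The median of a fixed number of repetitions raises this probability to $0.9$. By (B), $Cn_0$ is at least a constant multiple of $M/\log M$, so $C$ is at least a constant multiple of $\sqrt M/\log M$. Since $\sqrt M$ is of order $(n/\log n)^\kappa$ and $\kappa<1/2$, the lower bound follows. \qed

\subsection{Proof of Theorem \ref{thm:censored}}
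\label{app:censored}
Associate with $P$ the incomplete population $Q\in\Qc_{1,n}$ given by $q_{j,s}=\min\{p_{j,s},10(\log n)/n\}$. A sample from $Q$ is obtained from a sample from $P$ by turning observations into blanks at random. At most $dn$ probabilities are reduced. By (F3), each corresponding count remains at least $\log n$ except with probability $2n^{-4}$. The two censored tables therefore agree except with probability $O(n^{-3})$.

Apply Lemma~\ref{lem:cover} to $\Qc_{1,n}$. It partitions all populations into at most $e^H$ classes, with $H=O\{(\log n)^{2d+2}\}$, within which the laws of the censored table are within $O(n^{-2})$.

Put $\eta=\alpha/8$ and take the censored version of Lemma~\ref{lem:amplify}. For large $n$, the joint laws of $k$ independent censored tables are within $\eta$ on each class. As in Section~\ref{app:upper}, comparison with a finitely supported population shows that $\Bc^{\rm c}_{r,n}$ is bounded on each class. Choose a maximiser $P_\sigma$ in class $\sigma$, and put $L_\sigma=L^{P_\sigma}$. Then $L_\sigma$ has error $\eta$, and $\P_P\{L_\sigma\ge\Bc^{\rm c}_{r,n}(P)\}\ge1-2\eta$ throughout the class. Theorem~\ref{thm:select} with $m=\lceil2\sqrt{2H}/\alpha\rceil$ gives the required bound, at size $2mkn=O\{n(\log n)^{d+1}\}$. \qed

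\section{Proof of Proposition \ref{prop:uniform}}
\label{app:example}
For $x\in[0,\infty)^d$ with average $\bar x$, let
\[
\varphi(x)=\bar x^2(3-2\bar x)-3\sum_j(x_j-\bar x)^2 .
\]
Then $\varphi\le1$ everywhere and $\varphi(1,\dots,1)=1$. Also $\varphi(x)\le0$ whenever some $x_j$ vanishes. For an arbitrary population $Q$, put $x_s=Mq_s$ and $\Phi=\sum_s\varphi(x_s)$, so that $\Phi\le S_d(Q)$.

Let $\mu_i=\sum_s\bar x_s^{\,i}$ and $V=\max\{\mu_3,M\}$. Since $\mu_1=M$, we have $\mu_2\le\sqrt{M\mu_3}\le V$. We also have $\mu_4\le V^{4/3}$ and $\mu_5\le V^{5/3}$.

Take a $\Pois(n/2)$ number of observations per area. The counts have means $\tau x_{j,s}$, where $\tau=n/(2M)\ge(A/2)V^{-1/3}$. In $\Phi$, replace each monomial $x_s^a$ by $\tau^{-|a|}$ times the corresponding product of falling factorials of the counts. This gives an unbiased estimator $\widehat\Phi$ that depends only on the table. Its expansion in Poisson--Charlier polynomials yields, for $A\ge2$,
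\[
\operatorname{var}\widehat\Phi=\sum_s\sum_{a\ne0}\frac{x_s^a\{\partial^a\varphi(x_s)\}^2}{a!\,\tau^{|a|}}
=O\Bigl(\frac{\mu_3+\mu_5}{\tau}+\frac{\mu_2+\mu_4}{\tau^2}+\frac{\mu_3}{\tau^3}\Bigr)=O(V^2/A).
\]
Choose $A$ so that $|\widehat\Phi-\Phi|\le\varepsilon V/18$ with probability at least $1-\alpha$, for every $Q$. Put $L=(\widehat\Phi-\varepsilon M/2)_+$ and consider this event. If $V\le9M$, then $L\le S_d(Q)$. If $V>9M$, then $\Phi\le3\sqrt{MV}-2V\le-V$, so $L=0$. Hence $L$ has error $\alpha$. At the uniform population $P$ we have $V=\Phi=M$, so $L\ge(1-\varepsilon)M$ on the same event.

To obtain a censored bound at size $n$, report zero if one of the Poisson sizes exceeds $n$, or if some count in the sample reaches $\lfloor\log n\rfloor$. Otherwise the censored table is the full table, and $L$ can be computed. This modification preserves honesty. Under $P$ it takes effect with probability tending to zero, because the probability of a count of four or more is at most $dM(n/M)^4$. \qed

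\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2012)]{ADJOPS12}
Acharya, J., H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A.~T. Suresh (2012). Competitive classification and closeness testing. In \emph{Conference on Learning Theory}.

\bibitem[Acharya et~al.(2017)]{ADOS17}
Acharya, J., H. Das, A. Orlitsky, and A.~T. Suresh (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In \emph{International Conference on Machine Learning}.

\bibitem[Barbour and Hall(1984)]{BH84}
Barbour, A.~D. and P. Hall (1984). On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 95, 473--480.

\bibitem[Batu and Canonne(2017)]{BC17}
Batu, T. and C.~L. Canonne (2017). Generalized uniformity testing. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Berta et~al.(2023)]{BGK23}
Berta, M., L. Gavalakis, and I. Kontoyiannis (2023). A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

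\bibitem[Bunge and Fitzpatrick(1993)]{BF93}
Bunge, J. and M. Fitzpatrick (1993). Estimating the number of species: a review. \emph{Journal of the American Statistical Association} 88, 364--373.

\bibitem[Chao(1984)]{Chao84}
Chao, A. (1984). Nonparametric estimation of the number of classes in a population. \emph{Scandinavian Journal of Statistics} 11, 265--270.

\bibitem[Chao et~al.(2000)]{Chao00}
Chao, A., W.-H. Hwang, Y.-C. Chen, and C.-Y. Kuo (2000). Estimating the number of shared species in two communities. \emph{Statistica Sinica} 10, 227--246.

\bibitem[Colombi et~al.(2025)]{CACP25}
Colombi, A., R. Argiento, F. Camerlenghi, and L. Paci (2025). Bayesian discovery of species in multiple areas. arXiv:2502.04122.

\bibitem[Daskalakis and Papadimitriou(2015)]{DP15}
Daskalakis, C. and C. Papadimitriou (2015). Sparse covers for sums of indicators. \emph{Probability Theory and Related Fields} 162, 679--705.

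\bibitem[Donoho(1988)]{Donoho88}
Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{The Annals of Statistics} 16, 1390--1420.

\bibitem[Ferreira Pinto and Harms(2024)]{FH24}
Ferreira Pinto Jr., R. and N. Harms (2024). Testing support size more efficiently than learning histograms. arXiv:2410.18915.

\bibitem[Han and Niles-Weed(2024)]{HNW24}
Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[Han and Shiragur(2021)]{HS21}
Han, Y. and K. Shiragur (2021). On the competitive analysis and high accuracy optimality of profile maximum likelihood. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Harris(1959)]{Harris59}
Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{The Annals of Mathematical Statistics} 30, 521--548.

\bibitem[Mao and Lindsay(2007)]{ML07}
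Mao, C.~X. and B.~G. Lindsay (2007). Estimating the number of classes. \emph{The Annals of Statistics} 35, 917--930.

\bibitem[Pan et~al.(2009)]{PCF09}
Pan, H.-Y., A. Chao, and W. Foissner (2009). A nonparametric lower bound for the number of species shared by multiple communities. \emph{Journal of Agricultural, Biological, and Environmental Statistics} 14, 452--468.

\bibitem[Raghavendra and Tan(2012)]{RT12}
Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Raghunathan et~al.(2017)]{RVZ17}
Raghunathan, A., G. Valiant, and J. Zou (2017). Estimating the unseen from multiple populations. In \emph{International Conference on Machine Learning}.

\bibitem[Roos(2002)]{Roos02}
Roos, B. (2002). Multinomial and Krawtchouk approximations to the generalized multinomial distribution. \emph{Theory of Probability and Its Applications} 46, 103--117.

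\bibitem[Russo and Zou(2016)]{RZ16}
Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Valiant and Valiant(2011)]{VV11}
Valiant, G. and P. Valiant (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{ACM Symposium on Theory of Computing}.

\bibitem[Valiant and Valiant(2017)]{VV17}
Valiant, G. and P. Valiant (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing} 46, 429--455.

\bibitem[Valiant(2011)]{Valiant11}
Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM Journal on Computing} 40, 1927--1968.

\bibitem[Wang(2026)]{Wang26}
Wang, Q. (2026). Optimal support size testing. arXiv:2610.18723.

\bibitem[Wu and Yang(2019)]{WY19}
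Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{The Annals of Statistics} 47, 857--883. Theorem numbering as in arXiv:1504.01227.

\end{thebibliography}

\end{document}
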